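# DILATED CONVOLUTIONAL NETWORKS FOR INFINITE DIMENSIONAL INPUT WHOSE IMPORTANT COORDINATES CHANGE FROM POINT TO POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dimension-free rates for deep learning under anisotropic smoothness rely on the target being rough in only a few coordinates. In existing analyses, these coordinates are either fixed or selected by a rule that is assumed to be simple. We show that no assumption on the selection rule is needed. Suppose that at each input a bounded target satisfies a pointwise Hölder-type condition with its own smoothness vector. The sorted entries of this vector dominate a fixed sequence $a_j\gtrsim j^q$ with $q>1$, and its $i$-th entry is at least $(\kappa+o(1))\log_2\log_2 i$. Then, for every input distribution, least squares over dilated convolutional networks of suitable size has risk at most $n^{-2\beta/(2\beta+1)+o(1)}$, where $1/\beta=\sum_j1/a_j+1/\kappa$. This exponent is minimax optimal. For $\kappa=\infty$, which includes logarithmic growth, it equals the exponent for fixed smoothness. We also treat continuous targets that satisfy the condition only along coordinate lines. They can be estimated at the rate obtained by doubling $\sum_j1/a_j$, and dilated networks attain that rate when $q>2$. In the worst case over sequences $a$ and input distributions, the factor $2$ cannot be replaced by a constant below $4/3$.

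## 1 INTRODUCTION

Convolutional neural networks (CNNs) are routinely trained on inputs whose dimension exceeds the sample size. Okumoto & Suzuki (2022) explained how this can succeed. They considered targets on $[0,1]^\infty$ with smoothness $a_i$ in coordinate $i$. Under sparsity and growth conditions on $(a_i)$, dilated CNNs attain polynomial rates, which for anisotropic smoothness are governed by $\tilde a=(\sum_i1/a_i)^{-1}$.

In that model the same coordinates are important for every input. In an image or a text, however, the informative positions move from one example to the next, and Okumoto and Suzuki left location-dependent smoothness as a problem for future work. Takakura & Suzuki (2023) treated it with Transformers, assuming that the coordinates are ranked by a smooth and well-separated importance function. Results for decision trees assume a partition into boxes with one smoothness vector on each (Jeong & Ročková, 2023; Xu et al., 2026).

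Some assumption of this kind appears unavoidable. At accuracy $\varepsilon$, each input may choose a growing number of important coordinates among polynomially many candidates. The number of possible choices is superpolynomial in $1/\varepsilon$, and an arbitrary rule for making them cannot be learned. We show that the rule does not have to be learned. Local descriptions of a single function must agree where they overlap, and this agreement limits how many of them are needed. The results are as follows (see also Table 1).

1. We prove a covering theorem for pointwise smooth functions with an arbitrary input-dependent smoothness vector. If the sorted smoothness grows at least like $j^q$ with $q>1$, the target is $O(\varepsilon)$-close to polynomials on a family of boxes whose overlap is only $\varepsilon^{-o(1)}$.
2. We determine the minimax exponent of this class, under at least doubly logarithmic growth of smoothness in the coordinate index. Dilated CNNs attain it for every input distribution. Under the logarithmic growth assumed by Okumoto and Suzuki, input dependence does not change the exponent.
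3. We prove a polynomial rate for continuous targets whose smoothness is assumed only along coordinate lines. Dilated CNNs attain it when $q>2$. An example shows that this weaker assumption can make the minimax exponent strictly worse.

**Table 1:** Rates for anisotropic smoothness with infinite dimensional input, up to factors $n^{o(1)}$. Each rate is $n^{-2\beta/(2\beta+1)}$.

| Work | Important coordinates | $1/\beta$ |
|---|---|---|
| Okumoto & Suzuki (2022), $p\ge2$ | fixed | $1/\tilde a$ |
| Takakura & Suzuki (2023) | ranked by a smooth, separated importance function | $1/\tilde a$ |
| Theorems 7 and 8, pointwise smoothness | no selection rule assumed | $1/\tilde a+1/\kappa$ (optimal) |
| Theorem 10, smoothness along lines | no selection rule assumed | at most $2/\tilde a+1/\kappa$ |

## 2 PROBLEM SETTING AND NOTATIONS

Let $\mathcal X=[0,1]^\infty$ with the product topology, and let $\lambda^\infty$ be the uniform product measure. For $x\in\mathcal X$, the point $x^{i\to t}$ is obtained by replacing $x_i$ with $t$, and $x_U$ is obtained by setting all coordinates outside $U$ to zero. We write $\operatorname{supp}x=\{i:x_i\ne0\}$ and $[m]=\{1,\dots,m\}$. The covering number of a class $\mathcal G$ in the supremum norm is $\mathcal N(\mathcal G,\delta)$.

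### 2.1 Regression problem

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f^\circ(X)+\xi,\qquad X\sim P_X,$$
and $\xi\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $X$. The distribution $P_X$ on $\mathcal X$ is arbitrary. The risk of an estimator $\hat f$ is $\mathrm E\|\hat f-f^\circ\|_{P_X}^2$, where $\|\cdot\|_{P_X}$ is the $L^2(P_X)$ norm.

### 2.2 Input-dependent anisotropic smoothness

The following assumption is in force throughout.

**Assumption 1.** *The sequences $a=(a_j)$ and $\ell=(\ell_i)$ are positive and non-decreasing, with $\ell_i\le a_i$. For some $c>0$, $q>1$ and $\kappa\in(0,\infty]$,*
$$a_j\ge cj^q,\qquad \ell_i/\log_2\log_2i\to\kappa .$$

Put $\tilde a=(\sum_j1/a_j)^{-1}$. The sequence $a$ limits how many coordinates can be rough at one input, and $\ell$ limits how far out they can lie.

**Definition 2 (Admissible smoothness).** *A vector $b\in(0,\infty]^\infty$ is admissible if $b_i\ge\ell_i$ for all $i$ and $\#\{i:b_i<a_j\}<j$ for all $j$.*

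The second condition says that the increasing rearrangement of $b$ dominates $a$. In particular, $\sum_i1/b_i\le1/\tilde a$. For $T>0$, set
$$\varepsilon=2^{-T},\qquad k=\#\{j:a_j<T\},\qquad D=\#\{i:\ell_i<T\}.$$
For admissible $b$, the set $\{i:b_i<T\}$ lies in $[D]$ and has at most $k$ elements. As $T\to\infty$,
$$k=O(T^{1/q}),\qquad T^{O(k)}=2^{o(T)},\qquad \log D=2^{T/\kappa+o(T)}.\tag{1}$$
Unless stated otherwise, constants and $o(\cdot)$ terms depend only on $a$, $\ell$ and $\sigma$.

The natural neighbourhood of $x$ at accuracy $2^{-T}$ is
$$B_T(x,b)=\{y\in\mathcal X:\ |y_i-x_i|\le2^{1-T/b_i}\text{ for all }i\}.$$
It constrains only the coordinates with $b_i<T$.

**Definition 3 (Pointwise and axial smoothness).** *A function $f$ is $b$-smooth at $x$ if, for every $T>0$, there is a polynomial $Q$ in the variables $\{y_i:b_i<T\}$, of degree at most $T$ in each, such that $|f-Q|\le2^{-T}$ on $B_T(x,b)$.*

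*It is axially $b$-smooth at $x$ if, for every $i$, the same holds on the intersection of $B_T(x,b)$ with the line $\{x^{i\to t}:t\in[0,1]\}$. Here $Q$ may depend on $i$.*

- *$\mathcal H(\Omega)$ is the class of measurable $f:\mathcal X\to[-1,1]$ that are $b(x)$-smooth at every $x\in\Omega$ for some admissible $b(x)$. We write $\mathcal H=\mathcal H(\mathcal X)$.*
- *$\mathcal A$ is the class of continuous $f:\mathcal X\to[-1,1]$ that are axially $b(x)$-smooth at every $x\in\mathcal X$ for some admissible $b(x)$.*

Nothing is assumed about the map $x\mapsto b(x)$, not even measurability. Functions in $\mathcal H$ are continuous, so $\mathcal H\subset\mathcal A$. Pointwise smoothness is a scale-by-scale form of the usual Hölder condition on the Taylor remainder. Degree $T$ is allowed so that $\mathcal H$ also contains a ball of the anisotropic space $\mathcal F^\gamma_{\infty,1}$ of Okumoto and Suzuki (Appendix A).

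## 3 RELATION TO EXISTING WORK

For fixed anisotropic smoothness, the role of $\tilde a$ is known from Ingster & Stepanova (2011) in infinite dimension and from Suzuki & Nitanda (2021) for neural networks. Yang & Fan (2026) give recent approximation and learning results. Nishimura & Suzuki (2024) extended the analysis of dilated CNNs to infinite dimensional outputs. Jiao (2026) studies functionals whose sensitivity decays along a fixed sequence of coordinates.

The closest work is Takakura & Suzuki (2023). Their target is a smooth function composed with a permutation that sorts a finite window of tokens by importance. The importance function is itself smooth in a fixed, input-independent sense. Jeong & Ročková (2023) and Xu et al. (2026) let the smoothness vary across a box partition, and the latter also let the relevant variables vary. Kohler et al. (2022) study targets of low local dimension on a fixed number of regions. These models put a bound on the complexity of the selection rule into their assumptions, whereas we derive one. Several of them allow jumps between pieces, so they are not subclasses of ours.

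The proofs use ideas from Boolean complexity. The first is that certificates for different values must share a variable (Blum & Impagliazzo, 1987; see Buhrman & de Wolf, 2002). We combine it with a branching count in the style of Erdős & Lovász (1975). The class $\mathcal A$ is a real-valued, multiscale analogue of the Boolean functions of low sensitivity. From Gopalan et al. (2016a) we take reconstruction by majority, pointwise noise stability and the sliding Hamming ball algorithm. The count in Lemma 13 is related to arguments of Simon (1983) and Gopalan et al. (2016b). We prove all the versions that we use.

## 4 DEFINITION OF THE DILATED CONVOLUTIONAL NETWORK

We use a subclass of the architecture of Okumoto and Suzuki, with filters of width two and no mixing between channels. Let $\eta(t)=\max\{t,0\}$.

**Definition 4 (Dilated CNN).** *A channel of depth $L'$ starts from $z^{(0)}=x$, computes*
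$$z^{(l)}_i=w_{l,0}\,z^{(l-1)}_i+w_{l,1}\,z^{(l-1)}_{i+2^{l-1}},\qquad |w_{l,0}|+|w_{l,1}|\le1,\qquad l\in[L'],$$
*and outputs $z^{(L')}_1$. A function in $\mathcal P(L',L,S)$ feeds $S$ such channels into a fully connected network with activation $\eta$ and clips the result to $[-1,1]$. The fully connected network has depth at most $L$, width at most $S$, and at most $S$ nonzero parameters, each bounded by $2^L$ in absolute value.*

One channel can output any coordinate $x_i$ with $i\le2^{L'}$. To do so, take $w_l$ to be the unit vector indexed by the $l$-th binary digit of $i-1$ (Okumoto & Suzuki, 2022, Lemma 22).

## 5 APPROXIMATION AND ESTIMATION ERRORS

### 5.1 A covering theorem and the approximation error

For integers $m\ge1$ and $0\le u<2^m$, the *standard interval* of level $m$ and position $u$ is $[(u-1)2^{-m},(u+2)2^{-m}]\cap[0,1]$. Its *core* is $[u2^{-m},(u+1)2^{-m}]$.

A *standard box* $R$ is specified by a set $I_R\subset[D]$ with $|I_R|\le k$ and, for each $i\in I_R$, a standard interval of level at most $\lceil T/a_1\rceil$. It consists of the points whose coordinates lie in these intervals. Its core is defined by the cores of the intervals. Finally, let
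$$B^-_T(x)=\{y\in\mathcal X:\ |y_i-x_i|\le2^{-1-T/b_i(x)}\text{ whenever }b_i(x)<T\}.$$

**Theorem 5 (Covering theorem).** *Let $f\in\mathcal H(\Omega)$ and $T\ge1$. There are a family $\mathcal R$ of standard boxes and polynomials $Q_R$ in the variables $I_R$, of degree at most $T$ in each, such that:*

1. *every $x\in\Omega$ lies in the core of some $R\in\mathcal R$ with $R\supset B_T^-(x)$;*
2. *$|Q_R|\le2$ on $R$, and $|f-Q_R|\le7\varepsilon$ on $R\cap\Omega$;*
3. *no point of $\mathcal X$ lies in more than $K=(1+8k\lceil T/a_1\rceil)^k$ members of $\mathcal R$.*

The proof is in Appendix B. The overlap $K=2^{o(T)}$ does not involve $D$. Applying a Besicovitch-type lemma to each box shape separately would lose a factor $\binom Dk$. The improvement comes from the fact that all the boxes describe the same function.

**Theorem 6 (Approximation error).** *Let $f\in\mathcal H(\Omega)$, let $T$ be large, and let $1\le N\le2^{k+T/\tilde a}$. Suppose that some probability measure $\mu$ satisfies $\mu(B_T^-(x))\ge1/N$ for all $x\in\Omega$. Then there is $g\in\mathcal P(L',L,S)$ with*
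$$L'=\lceil\log_2D\rceil,\qquad L=T^{O(1)},\qquad S=N\,T^{O(k)},\qquad \sup_\Omega|f-g|\le8\cdot2^{-T}.$$
*The hypothesis always holds with $\mu=\lambda^\infty$ and $N=2^{k+T/\tilde a}$.*

### 5.2 Estimation error under pointwise smoothness

Define $\beta$ by
$$\frac1\beta=\frac1{\tilde a}+\frac1\kappa .$$

**Theorem 7 (Estimation error).** *Let $T=\frac{\beta}{2\beta+1}\log_2n$, and take $(L',L,S)$ from Theorem 6 with $N=2^{k+T/\tilde a}$. Let $\hat f$ be a least squares estimator in $\mathcal P(L',L,S)$. Uniformly over all $P_X$, all $\Omega$ with $P_X(\Omega)=1$, and all $f^\circ\in\mathcal H(\Omega)$,*
$$\mathrm E\|\hat f-f^\circ\|_{P_X}^2\le n^{-\frac{2\beta}{2\beta+1}+o(1)}.$$

**Theorem 8 (Minimax lower bound).** *For $P_X=\lambda^\infty$, with the infimum taken over all estimators,*
$$\inf_{\hat f}\sup_{f^\circ\in\mathcal H}\mathrm E\|\hat f-f^\circ\|_{P_X}^2\ge n^{-\frac{2\beta}{2\beta+1}-o(1)}.$$

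Theorems 6 and 7 are proved in Appendix C, and Theorem 8 in Appendix D. If $\ell_i\gtrsim\log i$, then $\beta=\tilde a$, the exponent for a fixed smoothness vector. Although the convolutional filters do not depend on the input, no architecture can improve on their exponent over this class.

**Remark 9.** The proof in Appendix C has two further consequences.

(a) If $b(x)$ is constant but unknown, $\beta$ can be replaced by $\min\{\tilde a,\kappa\}$ in the upper bound. Hence input dependence strictly worsens the minimax exponent whenever $\kappa<\infty$.

(b) Suppose that $\Omega$ is covered by $O(\delta^{-d})$ sup-norm balls of radius $\delta$ for every $\delta\in(0,1)$. After resizing the network, $1/\tilde a$ can be replaced by $\min\{1/\tilde a,d/a_1\}$. Thus the gain from low dimensional data (Nakada & Imaizumi, 2020) persists.

### 5.3 Smoothness along coordinate lines

Membership in $\mathcal A$ is tested by perturbing one coordinate at a time. After one perturbation the ranking of the coordinates may change, so the definition gives no direct control on a box. Nevertheless, the rate remains polynomial. Define $\beta_*$ by
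$$\frac1{\beta_*}=\frac2{\tilde a}+\frac1\kappa .$$

**Theorem 10 (Estimation error under axial smoothness).**

1. *For every $q>1$, we have $\log\mathcal N(\mathcal A,\delta)\le\delta^{-1/\beta_*-o(1)}$ as $\delta\to0$. Least squares over a suitable finite net has risk at most $n^{-2\beta_*/(2\beta_*+1)+o(1)}$, uniformly over $f^\circ\in\mathcal A$ and $P_X$.*
2. *If $q>2$, the same risk bound holds for least squares over $\mathcal P(L',L,S)$, with $T=\frac{\beta_*}{2\beta_*+1}\log_2n$, $L'=\lceil\log_2D\rceil$, and suitable $L=2^{o(T)}$ and $S=2^{2T/\tilde a+o(T)}$.*

The proof is in Appendix E. For a fixed smoothness vector, separate and joint smoothness classically give the same exponent. This fails when the vector moves.

**Theorem 11 (Axial smoothness is strictly harder).** *Fix $m\ge10$. Let $a_j=1$ for $j\le3m$, let $a_j=j^3$ for $j>3m$, and let $\ell_i=i/(4m)$. Then $\kappa=\infty$ and $1/\tilde a\le3m+1$, but*
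$$\inf_{\hat f}\ \sup_{P_X}\ \sup_{f^\circ\in\mathcal A}\mathrm E\|\hat f-f^\circ\|_{P_X}^2\gtrsim n^{-\frac{2}{2+(4m-8)}}.$$

The proof is in Appendix F. For these sequences, the rate on $\mathcal H$ is at most $n^{-2/(2+(3m+1))+o(1)}$, which is strictly faster. Letting $m\to\infty$ shows that the factor $2$ in $1/\beta_*$ cannot be replaced by a universal constant below $4/3$.

## 6 CONCLUSION

Under Assumption 1, pointwise anisotropic smoothness suffices for a polynomial rate, however the important coordinates depend on the input. We determined the minimax exponent and showed that dilated CNNs attain it. Smoothness along coordinate lines also suffices, at a price in the exponent.

The bounds hold up to factors $n^{o(1)}$ and concern exact least squares with a network size tuned to $(a,\ell)$. We have not treated mixed smoothness or smoothness measured in $L^p$ with $p<\infty$. For $\mathcal A$, the optimal factor between $4/3$ and $2$ is left open, as is the performance of CNNs when $1<q\le2$.

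# APPENDIX

## A CONNECTION TO FIXED SMOOTHNESS

Let $b$ be admissible and let $\gamma(s)=\max_ib_is_i$. The norm of $\mathcal F^\gamma_{\infty,1}$ is $\|f\|=\sum_s2^{\gamma(s)}\|\delta_s(f)\|_\infty$. Here $s$ ranges over finitely supported sequences of nonnegative integers, and $\delta_s(f)$ collects the Fourier modes $l$ with $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$. We identify $f$ with its continuous version.

The sum $\sum_{\gamma(s)<T}\delta_s(f)$ is uniformly within $2^{-T}\|f\|$ of $f$. It involves only variables with $b_i<T$ and frequencies $|l_i|<2^{T/b_i}$. It therefore has at most $3^k2^{T/\tilde a}$ complex modes, each with coefficient at most $\|f\|$.

On $B_T(x,b)$, each phase $2\pi l_i(y_i-x_i)$ is at most $4\pi$ in absolute value. Replace each univariate exponential by its Taylor polynomial of degree $r=\lfloor T\rfloor$. The total error is at most
$$3^k2^{T/\tilde a}\Big[\Big(1+\frac{(4\pi)^{r+1}}{(r+1)!}\Big)^k-1\Big]\|f\|\le C2^{-T}\|f\|$$
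for all $T>0$. Thus $\mathcal H$ contains a ball of $\mathcal F^\gamma_{\infty,1}$ whose radius does not depend on $b$.

## B PROOF OF THEOREM 5

**Certificates.** For $x\in\Omega$, define a standard box $C(x)$ with $I_{C(x)}=\{i:b_i(x)<T\}$. In coordinate $i$, use a standard interval of level $\lceil T/b_i(x)\rceil$ whose core contains $x_i$. Then
$$B_T^-(x)\subset C(x)\subset B_T(x,b(x)).$$
Call these boxes certificates, and let $\Omega^+$ be their union. Let $Q_x$ be the polynomial from Definition 3. Every certificate $C$ satisfies
$$|f(y)-f(y')|\le2\varepsilon\qquad\text{if }y,y'\in C\text{ agree on }I_C.\tag{2}$$

**A tree of boxes.** Call a standard box $R$ *terminal* if $|f(y)-f(y')|\le6\varepsilon$ for all $y,y'\in R\cap\Omega^+$ that agree on $I_R$. For each nonterminal $R$, fix a violating pair $y,y'$ and certificates $C\ni y$ and $C'\ni y'$. Set
$$W(R)=(I_C\cup I_{C'})\setminus I_R,\qquad\text{so that }|W(R)|\le2k.$$
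The root of the tree is the box with no constraints. The children of a nonterminal $R$ with $|I_R|<k$ are all standard boxes obtained by adding one constraint on a coordinate in $W(R)$. Other nodes have no children.

A number lies in at most four standard intervals of each level. Hence at most $8k\lceil T/a_1\rceil$ children of a node contain any given point. The tree has depth at most $k$, so each point lies in at most $K$ nodes.

**Every certificate reaches a terminal node.** Fix $x\in\Omega$. Let $R$ be a nonterminal node all of whose constraints are constraints of $C(x)$, and put $I'=I_{C(x)}\setminus I_R$. We claim that $I'$ meets $W(R)$.

Suppose not. Then $I'$ is disjoint from $I_C\cup I_{C'}$. Replace the coordinates of $y$ and $y'$ in $I'$ by those of $x$, obtaining $\bar y$ and $\bar y'$. Then $\bar y\in C$ agrees with $y$ on $I_C$, and $\bar y'\in C'$ agrees with $y'$ on $I_{C'}$. Moreover, $\bar y$ and $\bar y'$ lie in $C(x)$ and agree on $I_{C(x)}$. Three applications of (2) give $|f(y)-f(y')|\le6\varepsilon$, a contradiction.

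The claim implies that $|I_R|<k$ and that $R$ has a child whose constraints are again constraints of $C(x)$. Starting at the root, we therefore reach a terminal node $R(x)$ with this property. Let $\mathcal R=\{R(x):x\in\Omega\}$. Assertions 1 and 3 follow.

**The polynomials.** For $R\in\mathcal R$, choose $x$ with $R=R(x)$. For $y\in R$, let $\bar y\in C(x)$ be obtained by copying the coordinates of $x$ in $I_{C(x)}\setminus I_R$. Define $Q_R(y)=Q_x(\bar y)$. This is a polynomial in the variables $I_R$, and $|Q_R(y)-f(\bar y)|\le\varepsilon$. In particular $|Q_R|\le2$ on $R$. If $y\in R\cap\Omega$, terminality gives $|f(y)-f(\bar y)|\le6\varepsilon$. This proves assertion 2. ∎

## C PROOFS OF THEOREMS 6 AND 7

**Proof of Theorem 6.** Each box in the family constructed above contains some $B_T^-(x)$. Therefore
$$|\mathcal R|/N\le\sum_{R\in\mathcal R}\mu(R)\le K.$$
The last assertion of the theorem follows from
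$$\lambda^\infty(B_T^-(x))\ge\prod_{i:\,b_i(x)<T}2^{-1-T/b_i(x)}\ge2^{-k-T/\tilde a}.$$

Use at most $k|\mathcal R|$ channels to extract the constrained coordinates. For each $R$, map its intervals affinely onto $[-1,1]$ and clip. In these variables $Q_R$ is bounded by $2$, so its tensor Chebyshev coefficients are at most $2^{k+1}$. The absolute monomial coefficients of the Chebyshev polynomial of degree $j$ sum to at most $3^j$. Hence $Q_R$ has at most $(T+1)^k$ monomials, with absolute coefficients summing to $2^{O(kT)}$. Each monomial has at most $kT$ factors.

A ReLU network of depth and size $O(\log(1/\delta))$, with bounded weights, multiplies two numbers in $[-1,1]$ to accuracy $\delta$ (Yarotsky, 2017, Proposition 3). Take $\delta=2^{-CkT}$ with $C$ large, and clip the intermediate products. We obtain a network $\hat Q_R$ with $|\hat Q_R-Q_R|\le\varepsilon$ on $R$. It has depth $T^{O(1)}$, size $T^{O(k)}$ and weights at most $2^{O(kT)}$.

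Let $m_i$ be the level of the $i$-th interval of $R$, and put
$$w_R(y)=2-4\max_{i\in I_R}2^{m_i}\operatorname{dist}(y_i,\text{core}_i),$$
where an empty maximum is zero. Then $w_R=2$ on the core of $R$, and $w_R\le-2$ outside $R$. Define
$$g=\max_{R\in\mathcal R}\min\{\hat Q_R,w_R\}.$$
At $x\in\Omega$, every term is at most $f(x)+8\varepsilon$, and the term for $R(x)$ is at least $f(x)-8\varepsilon$. Clipping does not increase the error. Maxima and minima are computed exactly by binary trees of ReLU units, and $\log|\mathcal R|=O(T)$. This gives the stated size and depth. ∎

We use the following standard inequality.

**Lemma 12** (Schmidt-Hieber, 2020, Lemma 4; Hayakawa & Suzuki, 2020, Theorem 2.6)**.** *If $f^\circ$ and all members of $\mathcal G$ are bounded by one, a least squares estimator in $\mathcal G$ satisfies*
$$\mathrm E\|\hat f-f^\circ\|_{P_X}^2\le C_\sigma\Big(\inf_{g\in\mathcal G}\|g-f^\circ\|_{P_X}^2+\frac{1+\log\mathcal N(\mathcal G,1/n)}n\Big).$$

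**Proof of Theorem 7.** Each convolution is a contraction in the supremum norm. Thus channel outputs lie in $[-1,1]$, and moving every filter by $\delta$ in $\ell^1$ moves them by at most $L'\delta$. Telescoping over layers shows that the fully connected part is Lipschitz in its inputs and parameters, with constant $(2^L(S+1))^{O(L)}$. It has at most $(L(S+1))^{O(S)}$ sparsity patterns. Discretizing the parameters gives
$$\log\mathcal N(\mathcal P,\delta)\lesssim(S+C'L')\big(L^2+L\log S+\log(L'/\delta)\big),\tag{3}$$
where $C'=S$ is the number of channels. By (1), for $\delta=1/n$ this is at most $2^{T/\tilde a+T/\kappa+o(T)}$. Theorem 6 and Lemma 12 bound the risk by a constant times
$$2^{-2T}+n^{-1}2^{T/\beta+o(T)}.$$
The choice of $T$ proves the theorem. ∎

For Remark 9(a), all certificates constrain the same coordinates, so $C'=k$ channels suffice. Then (3) is at most $2^{o(T)}(2^{T/\tilde a}+2^{T/\kappa})$. For Remark 9(b), let $\mu$ be uniform on the centres of a cover of radius $2^{-1-T/a_1}$. Theorem 6 then applies with $N=O(2^{Td/a_1})$ whenever this improves on $2^{k+T/\tilde a}$. In both cases, choose $T$ to balance the two terms of Lemma 12.

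## D PROOF OF THEOREM 8

Fix $\beta'>\beta$. Choose $d$ with $\sum_{j\le d}1/a_j+1/\kappa>1/\beta'$, and let $T=\frac{\beta'}{2\beta'+1}\log_2n$. Constants in this proof may depend on $d$.

Put $N_j=\lfloor2^{T/a_j}\rfloor$. Divide the first $d$ coordinates into $M=\prod_{j\le d}N_j$ equal cells, indexed by $u$ with $0\le u_j<N_j$. Fix a nonzero smooth function $0\le\phi\le1$ supported in $(1/4,3/4)^d$, and let $\phi_u(y)=\phi((N_jy_j-u_j)_{j\le d})$. For any map $\iota$ from the cells to $\{d+1,\dots,D\}$, define
$$f_\iota(y)=c_02^{-T}\sum_u\phi_u(y)\,(2y_{\iota(u)}-1).$$
Thus each cell has its own additional important coordinate.

**Membership in $\mathcal H$.** For $x$ in cell $u$, take $b_j=a_j$ for $j\le d$, $b_{\iota(u)}=T$, and $b_i=\infty$ otherwise. This vector is admissible once $T\ge a_{d+1}$. We check Definition 3 at a scale $t>0$.

If $t\le T+3a_d$, the zero polynomial works, provided $c_0\le2^{-3a_d}$.

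If $t>T+3a_d$, every $y\in B_t(x,b)$ satisfies $N_j|y_j-x_j|\le2\cdot2^{(T-t)/a_j}\le1/4$ for $j\le d$. So only the term $u$ can be nonzero on this box. Expand $\phi_u$ at $x$ to degree $\lceil a_j\rceil-1$ in each $y_j$. The remainder is at most
$$C\sum_{j\le d}(N_j|y_j-x_j|)^{a_j}\le C'2^{T-t}.$$
Multiplying by $c_02^{-T}(2y_{\iota(u)}-1)$ gives a permitted polynomial with error at most $2^{-t}$, if $c_0$ is small.

**Testing.** With $d_H$ denoting Hamming distance,
$$\|f_\iota-f_{\iota'}\|^2_{\lambda^\infty}=\tfrac23c_0^2\|\phi\|_2^2\,2^{-2T}\,d_H(\iota,\iota')/M.$$
A Hamming ball of radius $M/2$ contains at most $2^M(D-d)^{M/2}$ maps. For $D-d\ge16$, greedy selection therefore gives at least $(D-d)^{M/4}$ maps at mutual distance at least $M/2$.

The pairwise Kullback–Leibler divergences are $O(n2^{-2T})=O(2^{T/\beta'})$. By (1) and the choice of $d$, this is $o(M\log(D-d))$. Fano's inequality (Tsybakov, 2009, Chapter 2) gives minimax risk $\gtrsim2^{-2T}=n^{-2\beta'/(2\beta'+1)}$. Since $\beta'>\beta$ was arbitrary, the theorem follows. ∎

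## E PROOF OF THEOREM 10

Fix $f\in\mathcal A$ and a large $T$. We build a short table of values of $f$, reconstruct $f$ from it, and implement the reconstruction by a network. The following two facts hold at every point $y$.

- **(F1)** Changing coordinate $i$ changes $f$ by at most $2^{1-b_i(y)}$. This is Definition 3 at scale $b_i(y)$, or its limit if $b_i(y)=\infty$.
- **(F2)** Among any $j$ coordinates, at least one has $b_i(y)\ge a_j$, and more than half have $b_i(y)\ge a_{\lceil j/2\rceil}$.

Let $\tau=2\sum_{j\ge1}2^{-\max\{T,a_j\}}$. Then $2\varepsilon\le\tau=O(T\varepsilon)$.

For $D'>D$, start from $x_{[D']}$ and set its coordinates beyond $D$ to zero one at a time. When $j$ remain, choose one with $b_i\ge\max\{T,a_j\}$ at the current point. The total change in $f$ is at most $\tau$. Letting $D'\to\infty$ and using continuity gives
$$|f(x)-f(x_{[D]})|\le\tau.\tag{4}$$
From now on, all points are supported in $[D]$.

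### E.1 Essential points

Write $y\preceq z$ if $y=z_U$ for some $U$. Call $z$ a *critical extension* of $y$ if $y\preceq z$, $y\ne z$, and
$$|f(z)-f(z^{i\to0})|>3\tau\qquad\text{for all }i\in\operatorname{supp}z\setminus\operatorname{supp}y.$$
A point is *essential* if it is $0$ or can be reached from $0$ by successive critical extensions.

**Lemma 13.**

1. *If $y^*$ is maximal among the essential points below $y$, then $|f(y)-f(y^*)|\le3\tau|\operatorname{supp}y|$.*
2. *Let $Z=\prod_{i\le D}Z_i$, with $0\in Z_i\subset[0,1]$ and $|Z_i|\le A$. Then $Z$ contains at most $(1+16Ak^3)^{2k}$ essential points with at most $2k$ nonzero coordinates.*

*Proof.* 1. No $z\ne y^*$ with $y^*\preceq z\preceq y$ is a critical extension of $y^*$. So some coordinate in $\operatorname{supp}z\setminus\operatorname{supp}y^*$ can be set to zero at a cost of at most $3\tau$. Start from $z=y$ and iterate.

2\. Fix $y\in Z$. We count its critical extensions in $Z$ that have $l$ new coordinates. By (F1), $l\le k$.

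Let $\rho=1/(2k(k+1))$ and draw a random point $w\succeq y$ as follows. Independently for $i\notin\operatorname{supp}y$, let $w_i$ take each nonzero value in $Z_i$ with probability $\rho/A$, and let it be zero otherwise.

Fix a critical extension $z$ whose set $W$ of new coordinates has size $l$. Condition on $w\succeq z$, an event of probability $(\rho/A)^l$. Let $z'$ be one of the $l+1$ points $z$ and $z^{i\to0}$, $i\in W$. Reveal the coordinates of $w$ outside $\operatorname{supp}z$ one at a time and substitute them into $z'$. While $j>k$ are unrevealed, choose one with $b_i\ge a_j$ at the current point. These substitutions change $f$ by at most $\tau$ in total. The at most $k$ remaining coordinates still have their original distribution, so they are all zero with probability at least $1-k\rho$.

Take a union bound over $z'$. With conditional probability at least $1/2$,
$$|f(w)-f(z)|\le\tau\qquad\text{and}\qquad|f(w^{i\to0})-f(z^{i\to0})|\le\tau\quad\text{for all }i\in W.$$
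In that case $|f(w)-f(w^{i\to0})|>\tau\ge2\varepsilon$ for $i\in W$. By (F1), $W\subset\{i:b_i(w)<T\}$.

For a given $w$ there are at most $\binom kl$ such sets $W$, and $(w,W)$ determines $z$. Taking expectations, the number of extensions is at most
$$2\binom kl(A/\rho)^l\le(8Ak^3)^l.$$
An integer $s$ has at most $2^s$ compositions. Hence at most $(16Ak^3)^s$ essential points of $Z$ have $s$ nonzero coordinates. Summing over $s\le2k$ completes the proof. ∎

### E.2 The table and the reconstruction

Let $r=\lfloor T\rfloor$. For $j\in[2k]$, partition $[0,1]$ into $\lceil2^{T/a_{\lceil j/2\rceil}}\rceil$ intervals of equal length, called $j$-cells. Place $r+1$ Chebyshev nodes in the interior of each, and let $G_j$ be the set of all these nodes. Let $\Lambda_{j,\nu}(t)$ be the Lagrange weights of the nodes $\nu$ in the $j$-cell containing $t$. The Lebesgue constant of Chebyshev nodes is $O(\log r)$, so $\sum_\nu|\Lambda_{j,\nu}(t)|\le T$.

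A *grid point* is a point whose nonzero coordinates can be given distinct labels $j\in[2k]$ so that the coordinate labelled $j$ lies in $G_j$. Every point below a grid point is a grid point. The *table* of $f$ lists the set $\mathcal E$ of essential grid points, together with the values of $f$ there to accuracy $\varepsilon$.

Every grid point lies in $\{0,\xi_1,\dots,\xi_{2k}\}^D$ for some $\xi\in\prod_jG_j$. By Lemma 13,
$$|\mathcal E|\le T^{O(k)}\prod_{j\le2k}|G_j|\le M:=2^{2T/\tilde a+o(T)}.\tag{5}$$
For a grid point $y$, let $F(y)$ be the tabulated value at a maximal essential point below $y$, with ties broken in a fixed order. The table determines $F$, and Lemma 13 gives $|F(y)-f(y)|\le7k\tau$.

Fix an input $x$. Let $Z_i(x)$ consist of $0$ and the nodes of the $2k$ cells containing $x_i$, and put $Z(x)=\prod_iZ_i(x)$. A *state* is a pair $(y,U)$ with $U\subset[D]$ such that $y$ agrees with $x$ on $U$, and each other nonzero coordinate $y_i$ is a node in $Z_i(x)$, these nodes having distinct labels greater than $|U|$.

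Define $H(y,\emptyset)=F(y)$ and, for $j=|U|\ge1$,
$$H(y,U)=\begin{cases}\displaystyle\operatorname*{med}_{i\in U}\ \sum_\nu\Lambda_{j,\nu}(x_i)\,H(y^{i\to\nu},U\setminus\{i\})&(j\le2k),\\[2mm] \displaystyle\operatorname*{med}_{i\in U}\ H(y^{i\to0},U\setminus\{i\})&(j>2k).\end{cases}$$
Here med is the $\lceil j/2\rceil$-th smallest value. The recursion does not need to know which coordinates are smooth.

**Lemma 14.** *Suppose that $h\in\mathcal A$ and that $|F-h|\le7k\tau$ at the grid points of $Z(x)$. Then $|H(x_U,U)-h(x_U)|\le\varepsilon_1:=T^{O(k)}\varepsilon$ for all $U\subset[D]$.*

*Proof.* Let $e_j$ be the largest value of $|H(y,U)-h(y)|$ over states with $|U|=j$. Then $e_0\le7k\tau$. By (F2) applied to $h$, more than half of the $i\in U$ have $b_i(y)\ge a_{\lceil j/2\rceil}$. An error bound for these terms is therefore an error bound for the median.

Let $i$ be such an index. If $j\le2k$, the function $t\mapsto h(y^{i\to t})$ is within $\varepsilon$ of a polynomial of degree at most $r$ on the $j$-cell containing $x_i$. Interpolation reproduces this polynomial, so
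$$e_j\le Te_{j-1}+(1+T)\varepsilon.$$
If $j>2k$, (F1) gives $e_j\le e_{j-1}+2^{1-a_{\lceil j/2\rceil}}$. These last increments sum to at most $2\tau$. ∎

**Proof of part 1.** By Lemma 14 and (4), two members of $\mathcal A$ with the same table differ uniformly by at most $2(\varepsilon_1+\tau)=2^{-T+o(T)}$. Each table entry takes $O(k\log D+kT)$ bits. By (1) and (5), the logarithm of the number of tables is at most $2^{T/\beta_*+o(T)}$. Choosing one function for each table proves the entropy bound. Lemma 12 with $T=\frac{\beta_*}{2\beta_*+1}\log_2n$ gives the risk bound. ∎

### E.3 Implementation by a dilated CNN

Assume now that $q>2$, so that $T^{O(k^2)}=2^{o(T)}$.

**Reducing the number of coordinates.** Let $V=V(x)$ be the union of the supports of the points in $\mathcal E\cap Z(x)$. Lemma 13 with $A=1+2k(r+1)$ gives $|V|\le T^{O(k)}$.

The function $h(w)=f(w_V)$ belongs to $\mathcal A$, with smoothness vector $b(w_V)$ at $w$. For a grid point $y\in Z(x)$, the points $y$ and $y_V$ have the same essential points below them. Hence $|F(y)-h(y)|\le7k\tau$. Applying Lemma 14 to both $f$ and $h$ yields
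$$|f(x)-f(x_V)|\le2\varepsilon_1.$$

**Shortening the recursion.** For $U\subset V$, let $H'(U)=H(x_U,U)$ if $|U|\le2k$. Otherwise let $H'(U)$ be the median of $H'(U\setminus\{i\})$ over the $2k+1$ largest elements $i$ of $U$. At most $k$ of these have $b_i(x_U)<T$. By (F1), each level adds at most $2\varepsilon$ to the error, so
$$|H'(V)-f(x)|\le3\varepsilon_1+2|V|\varepsilon\le2^{-T+o(T)}.\tag{6}$$
By induction, every set reached from $V$ becomes an initial segment of $V$ when its $2k$ largest elements are deleted. Thus at most $(|V|+1)^{2k+1}$ sets are reached. Each base case needs at most $(2k(r+1))^{2k}$ evaluations of $F$, and each evaluation needs at most $4^k$ table look-ups. Storing intermediate values, we compute $H'(V)$ in $T^{O(k^2)}=2^{o(T)}$ operations.

**Quantizing the input.** Let $p=\lceil T^2\rceil$ and $\theta\in[0,1)$, and set $\bar x_i=2^{-p}\lfloor2^px_i+\theta\rfloor$.

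Each polynomial in the axial condition is bounded by $2$ on an interval of length at least $2^{-T/a_1}$. By Markov's inequality for polynomials, its derivative there is at most $4T^22^{T/a_1}$. So moving one coordinate by at most $2^{-p}$ changes $f$ by at most $3\varepsilon$. Change $x$ to $\bar x$ one coordinate at a time, using (F1) and (F2) until only $k$ coordinates remain. This gives
$$|f(x)-f(\bar x)|\le\tau+3k\varepsilon.\tag{7}$$

**A Boolean circuit.** We run the procedure on $\bar x$. It reads only coordinates in $J=\bigcup_{y\in\mathcal E}\operatorname{supp}y$. Enlarge $M$ by a factor $2^{o(T)}$ so that it also bounds $|J|$ and $\sum_j|G_j|$. Number the elements of $J$, in increasing order, and the nodes by $O(T)$-bit integers. Each of the following subroutines has a circuit of size $MT^{O(1)}$ and depth $T^{O(1)}$.

- Given $j$ and $\bar x_i$, return the nodes of the $j$-cell containing $\bar x_i$.
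- Given a grid point supported in $J$, decide whether it is in $\mathcal E$ and return its tabulated value.
- Given an index, return the next element $i$ of $V(\bar x)$, together with $\bar x_i$.

In each case, test all stored cells or table entries in parallel and select the answer by a binary tree. For the third subroutine, membership of a table entry in $Z(\bar x)$ takes $O(k^2)$ comparisons with constants.

The rest is a computation of $2^{o(T)}$ steps on $T^{O(1)}$-bit numbers. This precision makes the rounding error of each interpolation sum at most $\varepsilon$, which changes only constants in Lemma 14. Apply the standard simulation of Turing machines by circuits (Arora & Barak, 2009, Chapter 6), with a copy of the subroutines at every step. The result is a circuit of size $M2^{o(T)}$ and depth $2^{o(T)}$.

**The network.** The channels extract $(x_i)_{i\in J}$. The bits of $\lfloor2^px_i+\theta\rfloor$ are obtained by $p+1$ successive comparisons and subtractions, using the ramp $(\eta(s)-\eta(s-\delta))/\delta$ with $\delta=\varepsilon^2/M$. This is exact unless the fractional part of $2^px_i+\theta$ is below $\delta$. By averaging over $\theta$, there is a shift for which failure at some $i\in J$ has $P_X$-probability at most $\varepsilon^2$.

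On exact bits, AND is $\eta(u+v-1)$ and NOT is $1-u$. Carrying values across layers multiplies the size by at most the depth, and a final affine map converts the output bits to a number. All weights are at most $2^{T^{O(1)}}$. On the failure set, the clipped network has error at most $2$.

By (4), (6) and (7), we obtain $g\in\mathcal P(\lceil\log_2D\rceil,2^{o(T)},2^{2T/\tilde a+o(T)})$ with $\|g-f\|_{P_X}\le2^{-T+o(T)}$. The size parameters do not depend on $f$ or $P_X$. Inequality (3) and Lemma 12 now prove part 2. ∎

## F PROOF OF THEOREM 11

Write $\wedge$ and $\vee$ for minimum and maximum. On $[0,1]^4$, define
$$\Phi_0(u)=(u_1\wedge u_2)\vee(u_3\wedge u_4),\qquad\Phi_1(u)=\Phi_0(u)\vee(u_1\wedge u_3).$$
Each of these functions is constant on some full coordinate line through every point. For $\Phi_0$, vary the coordinate paired with a smallest coordinate. For $\Phi_1$, vary $u_2$ if $u_1\le u_3$, and $u_4$ otherwise. Moreover,
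$$\Phi_1(u)-\Phi_0(u)=\eta\big((u_1\wedge u_3)-(u_2\vee u_4)\big).\tag{8}$$

**Construction.** Let $N>m$ be prime, and let
$$\mathcal C=\Big\{z\in\{0,\dots,N-1\}^m:\ \sum_iz_i\equiv\sum_iiz_i\equiv0\pmod N\Big\}.$$
This code has $N^{m-2}$ words and minimum distance at least $3$. Partition $[0,1]^m$ into cubes of side $1/N$ with centres $c_z$, and put
$$\phi(v)=\max_{z\in\mathcal C}\eta(1-2N\|v-c_z\|_\infty).$$
Split the first $4m$ coordinates of $x$ into blocks $v_1,\dots,v_4$ of size $m$, and define
$$\Psi_e(x)=\frac1{4N}\Phi_e\big(\phi(v_1),\,1-\phi(v_2),\,\phi(v_3),\,1-\phi(v_4)\big),\qquad e\in\{0,1\}.$$
Call the cubes of $[0,1]^{4m}$ indexed by $\mathcal C^4$ *marked*. By (8), $\Psi_0=\Psi_1$ outside the interiors of the marked cubes. At their centres, $\Psi_e=e/(4N)$. For $\omega\in\{0,1\}^{\mathcal C^4}$, let $f_\omega=\Psi_{\omega(z)}$ on the marked cube $z$, and let $f_\omega=\Psi_0$ elsewhere. This function is continuous.

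**Membership in $\mathcal A$.** The coordinate lines through $x$ meet only cubes whose index differs from that of $x$ in at most one position. Since $\mathcal C^4$ has distance at least $3$, at most one of these cubes is marked. Thus $f_\omega$ coincides with a single $\Psi_e$ on all the lines through $x$.

It follows that $f_\omega$ is constant along the $m$ lines of one block, and $\frac12$-Lipschitz along the other $3m$ lines. Take $b_i(x)=1$ on those $3m$ coordinates and $b_i(x)=\infty$ elsewhere. This vector is admissible, and the axial condition holds with the constant polynomial $f_\omega(x)$.

**Testing.** Let $P_X$ be uniform on the $N^{4m-8}$ marked centres, with all later coordinates zero. Changing one bit of $\omega$ changes $f_\omega$ by $1/(4N)$ at one centre. The corresponding Kullback–Leibler divergence is $n/(32\sigma^2N^{4m-6})$. By Bertrand's postulate we can choose a prime $N\asymp n^{1/(4m-6)}$, which keeps this divergence bounded. Assouad's lemma (Tsybakov, 2009, Chapter 2) then gives minimax risk $\gtrsim N^{-2}\asymp n^{-2/(4m-6)}$. ∎
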